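# The ceiling of score matching: what marginal scores reveal about causal graphs with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal models with latent variables, conditional independences can be read from the scores $\nabla\log p_Z$ of the observed marginals. Such models also obey Verma equalities, instrumental and Bell inequalities, and further constraints. We ask which of these the marginal scores reveal. First, for every graph, we determine all families of marginal scores that its models can produce on a cube. They form a linear space with one equation per m-separation, so no further constraint leaves a pointwise trace. Second, we show that the score matching risk of a graph, computed on all marginals at once, is the squared distance to a linear space. It vanishes exactly when the data satisfy the conditional independences of the graph, even if no model of the graph generates them. Third, we show that the *expected* Jacobians of the scores obey inequalities that separate some Markov equivalent graphs. For purely confounded graphs, we describe the closure of their attainable values exactly by a semidefinite program.

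## 1. Introduction

The score $\nabla\log p$ is a convenient tool for causal discovery. It can be estimated without a normalizing constant (Hyvärinen, 2005), its Jacobian detects conditional independence (Lin, 1997; Spantini et al., 2018), and it reveals the causal order of additive noise models (Rolland et al., 2022). Montagna et al. (2025) carry this approach over to latent variables. Their central object is the family of scores of *all marginals* of the observed variables. A cross-partial derivative of a marginal log-density vanishes when the corresponding m-separation holds, and under faithfulness this recovers the Markov equivalence class. Their algorithm, AdaScore, implements the criterion by testing the mean of that derivative. To go further they assume additive noise, taking the equivalence class as the limit of nonparametric inference.

For the observed distribution itself, the equivalence class is not the limit. Markov equivalent graphs with latent variables can be told apart by equalities (Robins, 1986; Verma and Pearl, 1990) and by inequalities (Bell, 1964; Pearl, 1995; Steudel and Ay, 2015). This raises a question that, to our knowledge, has not been asked. *Do these constraints also have a signature in the marginal scores?* One could hope for a relation among higher derivatives, a rank condition, or an inequality linking the Hessians of different marginals.

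We show that the answer depends on how the scores are used. Pointwise, and in the score matching loss, they detect exactly the Markov equivalence class. When their Jacobians are averaged under the law they come from, they detect more.

**Our contributions** are the following. *(i)* For every graph with latent variables, we characterize the marginal scores of its models on a cube (Theorem 1). *(ii)* We compute the score matching risk of every such graph (Theorem 3). *(iii)* We derive semidefinite constraints on the mean Hessians of every graph and prove them complete, up to closure, for purely confounded graphs (Theorem 4). Section 2 fixes the model, Sections 3 and 4 state the results, and Section 5 gives examples. Related work and proofs are in the appendix.

## 2. Model definition

### 2.1 Causal model with latent variables

Let $\mathcal G$ be a directed acyclic graph (DAG) whose nodes are split into observed nodes $V=\{1,\dots,d\}$ and latent nodes $U$. A *model* of $\mathcal G$ is a system

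$$X_w:=f_w(X_{\mathrm{PA}_w},N_w),\qquad w\in V\cup U,\tag{1}$$

with real variables, measurable mechanisms, and independent real noises with positive densities. Latent nodes may have parents, so mediators are allowed. We do not impose faithfulness.

We write $\mathrm{AN}(Z)$ for the ancestors of $Z$, including $Z$. Observed nodes $i,j$ are *m-separated* by $Z\subseteq V\setminus\{i,j\}$ if they are d-separated by $Z$ in $\mathcal G$. Two DAGs with the same observed nodes are *Markov equivalent* if they have the same m-separations.

### 2.2 Marginal scores and mean Hessians

A law on $\mathbb R^d$ is *smooth* if each of its marginals has a positive $C^\infty$ density $p_Z$. Let $\mathcal P(\mathcal G)$ be the set of smooth laws of $X_V$ generated by models of $\mathcal G$. We regard $p_Z$ as a function on $\mathbb R^d$, with $p_\emptyset=1$. The *marginal score* $s_Z=\nabla\log p_Z$ then takes values in $\mathbb R^d$ and has zero entries outside $Z$.

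A smooth law is *regular* if $\mathbb E|s_V|^2<\infty$. For a regular law we set

$$J_Z=\mathbb E[s_Zs_Z^\top].$$

This is the Fisher information matrix of the marginal. Integration by parts gives $J_Z=-\mathbb E[\nabla^2\log p_Z]$ whenever the Hessian is integrable, so we call $(J_Z)_{Z\subseteq V}$ the *mean Hessians*.

> **Problem definition.** Given $\mathcal G$, determine the constraints that membership in $\mathcal P(\mathcal G)$ places on the values of the marginal scores, on the score matching risk, and on the mean Hessians.

## 3. A completeness theorem for the m-separation criterion

### 3.1 Warm up: the equations of m-separation

Write $Zi$ for $Z\cup\{i\}$. For a smooth law, $X_i\perp X_j\mid X_Z$ means $p_{Zij}\,p_Z=p_{Zi}\,p_{Zj}$. Hence for $p\in\mathcal P(\mathcal G)$ the functions $\ell_Z=\log p_Z$ satisfy

$$\nabla\ell_{Zij}+\nabla\ell_Z=\nabla\ell_{Zi}+\nabla\ell_{Zj}\qquad\text{whenever } i,j\text{ are m-separated by }Z.\tag{2}$$

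Differentiating once more gives $\partial_i\partial_j\ell_{Zij}=0$, the criterion of Montagna et al. (2025). Conversely, suppose the log-densities of a smooth law satisfy (2) on all of $\mathbb R^d$. Then $p_{Zij}p_Z=c\,p_{Zi}p_{Zj}$, and integrating over $x_i,x_j$ gives $c=1$. So the conditional independence holds.

Call a nonempty set $S\subseteq V$ *irreducible* if no two nodes $i,j\in S$ are m-separated by $S\setminus\{i,j\}$. Under faithfulness, these are the marginals whose Hessian has no identically vanishing off-diagonal entry.

### 3.2 Pointwise constraints

Our main result is that nothing can be added to (2).

**Theorem 1.** *Let $\mathcal G$ be any DAG with latent variables, let $K=[-M,M]^d$ with $M>0$, and let $\ell_Z\in C^\infty(\mathbb R^Z)$ for each $Z\subseteq V$. The following are equivalent.*

*(a) Some $q\in\mathcal P(\mathcal G)$ satisfies $\nabla\log q_Z=\nabla\ell_Z$ on $K$ for all $Z\subseteq V$.*

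*(b) The equations (2) hold on $K$.*

*The functions $\ell_S$ with $S$ irreducible can be prescribed arbitrarily, and they determine all other gradients on $K$. The model in (a) can be chosen with smooth mechanisms and bounded marginal scores.*

The functions $\ell_Z$ need not come from one distribution. In the chain $1\to2\to3$, for example, the score of $(X_1,X_3)$ on $K$ is unrelated to the scores of $(X_1,X_2)$ and $(X_2,X_3)$ on $K$.

**Corollary 2.** *(i) A smooth law $p$ satisfies the conditional independences of $\mathcal G$ if and only if, for every cube $K$, there are $q\in\mathcal P(\mathcal G)$ and $\varepsilon>0$ such that*

$$q_Z=\varepsilon^{|Z|}\,p_Z\quad\text{on }K,\text{ for all }Z\subseteq V.\tag{3}$$

*(ii) Two DAGs admit the same families of marginal scores on a cube if and only if they are Markov equivalent.*

Consider any relation among the marginal scores and their derivatives on a bounded set. It may be an equation or an inequality, of any order, at any number of points. If it holds throughout $\mathcal P(\mathcal G)$, then by Theorem 1 it is a consequence of (2).

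The proof is in Appendices C.1–C.3, and its idea is as follows. Each marginal factors into integrals over connected blocks of the graph. The difficulty is that exponentially many block integrals must be controlled with only one mechanism per node. A variable that is integrated out can take values outside the cube, and we use those values as labels. We attach signs to the labels so that a perturbation cancels unless an entire block takes part in it. This makes the system triangular and realizes all small perturbations. Independent copies of the model multiply the block integrals, which reaches large perturbations. A curve through the product space then returns us to real variables.

**Connections to the detection loophole.** Equation (3) is what one would see if each coordinate of a sample from $p$ were kept with probability $\varepsilon$, independently, and were otherwise moved outside the cube. In Bell experiments, discarding enough outcomes is known to let a classical model imitate nonclassical correlations (Pearle, 1970; Massar and Pironio, 2003). Corollary 2 extends this to every DAG, including its equality constraints, and shows that exactly the conditional independences survive.

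### 3.3 The score matching risk of a graph

Theorem 1 ignores what happens outside a cube. We next consider the global loss. Fix a regular data law $p$ and weights $\omega_Z>0$, and define

$$\mathcal R_p(\mathcal G)=\inf_{q\in\mathcal P(\mathcal G)}\ \sum_{Z\subseteq V}\omega_Z\,\mathbb E_p\big|\nabla\log q_Z-\nabla\log p_Z\big|^2 .$$

Let $\mathcal H$ be the Hilbert space of families of vector fields with squared norm $\sum_Z\omega_Z\mathbb E_p|\cdot|^2$. Let $\mathcal L(\mathcal G)\subseteq\mathcal H$ be the linear space of families $(\nabla\ell_Z)_Z$, with $\ell_Z\in C^\infty(\mathbb R^Z)$, that satisfy (2) on $\mathbb R^d$.

**Theorem 3.** *The score families of laws in $\mathcal P(\mathcal G)$ that lie in $\mathcal H$ form a dense subset of $\mathcal L(\mathcal G)$. Consequently,*

$$\mathcal R_p(\mathcal G)=\operatorname{dist}_{\mathcal H}\big((\nabla\log p_Z)_Z,\ \mathcal L(\mathcal G)\big)^2 .$$

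*Markov equivalent graphs have the same risk for every $p$. The risk is zero if and only if $p$ satisfies the conditional independences of $\mathcal G$.*

Score matching over a nonparametric latent variable model is therefore a linear least squares problem. Fitting all marginals together enforces every conditional independence of the graph and no other constraint. The proof is in Appendix C.4.

## 4. A theory of constraints on the mean Hessians

The models of Section 3 imitate the scores of the data while placing most of their own mass elsewhere. Mean Hessians cannot be imitated in this way, because one law is both differentiated and averaged over.

### 4.1 Warm up: conditional independence from means

A vanishing off-diagonal mean, which is what AdaScore tests, does not imply independence. If $X_2=\cos X_1+N_2$ with $X_1,N_2$ independent standard Gaussians, then $\partial_1\partial_2\log p=-\sin x_1$ has mean zero. The diagonal entries do give an exact criterion. The classical identity

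$$\mathbb E[s_{Z'}\mid X_Z]=s_Z,\qquad Z\subseteq Z',\tag{4}$$

recalled in Appendix B.3, yields

$$(J_{Zij})_{ii}-(J_{Zi})_{ii}=\mathbb E\big[(\partial_i\log p(X_j\mid X_i,X_Z))^2\big].$$

This vanishes exactly when $X_i\perp X_j\mid X_Z$. The mean Hessians thus determine all such independences. We now describe what else they must satisfy.

### 4.2 A semidefinite characterization

Let $\Gamma(\mathcal G)$ be the set of families $(J_Z)_{Z\subseteq V}$ for which there are Euclidean spaces $\mathcal E_w$, $w\in V\cup U$, and linear maps $A_Z:\mathbb R^d\to\bigoplus_w\mathcal E_w$ such that:

- **(G1)** $A_Ze_i=0$ for $i\notin Z$, and the range of $A_Z$ lies in $\bigoplus_{w\in\mathrm{AN}(Z)}\mathcal E_w$;
- **(G2)** $A_Z^\top A_{Z'}=J_Z$ whenever $Z\subseteq Z'$;
- **(G3)** $A_{Z\cup Z'}=A_Z+A_{Z'}$ whenever $\mathrm{AN}(Z)\cap\mathrm{AN}(Z')=\emptyset$.

For each $w$, form the Gram matrix of the $\mathcal E_w$-components of the vectors $A_Ze_i$, $i\in Z$. The three conditions are linear in these matrices. Membership in $\Gamma(\mathcal G)$ is thus a semidefinite feasibility problem, with one matrix of order $d2^{d-1}$ per node. The traces of these matrices add up to $\sum_Z\operatorname{tr}J_Z$, so $\Gamma(\mathcal G)$ is closed.

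Call $\mathcal G$ *purely confounded* if every edge goes from a latent node to an observed node.

**Theorem 4.** *For every DAG $\mathcal G$, the mean Hessians of every regular law in $\mathcal P(\mathcal G)$ belong to $\Gamma(\mathcal G)$. If $\mathcal G$ is purely confounded, they form a dense subset of $\Gamma(\mathcal G)$.*

The proof is in Appendix C.5. A single latent parent of all observed nodes can generate any law. As a special case, Theorem 4 therefore describes the closure of the attainable Fisher information matrices of the marginals of an arbitrary regular random vector.

### 4.3 Common ancestors

For nonempty $Z\subseteq V$, let $\kappa_{\mathcal G}(Z)$ be the largest number of nodes of $Z$ that have a common ancestor.

**Corollary 5.** *Let $\mathcal G$ be any DAG. The matrix inequality*

$$\sum_{i\in Z}J_{\{i\}}\preceq\kappa\,J_Z\tag{5}$$

*holds for all regular laws in $\mathcal P(\mathcal G)$ if and only if $\kappa\ge\kappa_{\mathcal G}(Z)$.*

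The mean Hessians of the data thus give a lower bound on $\kappa_{\mathcal G}(Z)$, without assumptions on the mechanisms. The set of mean Hessians attainable by a graph determines which sets of observed nodes have a common ancestor. The Markov equivalence class does not determine this.

## 5. Examples

**A Verma equality.** Let $\mathcal G$ have edges $1\to2\to3\to4$ and a latent parent $u$ of $2$ and $4$. In its models, $\int p(x_4\mid x_1,x_2,x_3)\,p(x_2\mid x_1)\,dx_2$ does not depend on $x_1$. The only m-separation is that of $1$ and $3$ by $\{2\}$. By Theorem 1, fourteen of the fifteen nonempty marginals have freely prescribable scores on a cube, and the only relation is $s_{123}=s_{12}+s_{23}-s_2$.

Now add the edge $1\to4$, and let $p$ be the linear Gaussian model with unit coefficients and unit noise variances. The integral above is then a density with mean $x_1+x_3$, so $p\notin\mathcal P(\mathcal G)$. Nevertheless $\mathcal R_p(\mathcal G)=0$.

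**The triangle.** Let $\mathcal G$ have three observed nodes and one latent parent for each pair. It is Markov equivalent to a single common cause. Let $p$ be Gaussian with unit variances and all correlations equal to $r\in(1/2,1)$. Then $\mathcal R_p(\mathcal G)=0$, and on any cube some model of the triangle has exactly the marginal scores of $p$. However, (5) with $\kappa=2$, tested on $(1,1,1)$, requires $3\le 6/(1+2r)$. The mean Hessians refute the triangle.

**No graph.** Identity (4) implies $J_Z\preceq J_{Z'}$ for $Z\subseteq Z'$, but these are not the only universal constraints. Take $d=3$ and $J_{\{i\}}=e_ie_i^\top$, and let each pair have the block $\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)^{-1}$ with $-1<r<-1/2$. Monotonicity holds if $J_V$ is large. By (G2), the vectors $a_i=A_{\{i\}}e_i$ and $A_{\{i,j\}}(e_i+re_j)$ have norm one and inner product one, so they coincide. Hence $\langle a_i,a_j\rangle=r$ and $|a_1+a_2+a_3|^2=3+6r<0$, which is impossible.

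## 6. Conclusion

For every causal graph with latent variables, the m-separation equations are the complete set of constraints on marginal scores over a bounded region. They are also all that unrestricted score matching enforces. In this sense the Markov equivalence class is the limit of the nonparametric score-based approach, although it is not the limit of observational data. The averaged Hessians that AdaScore already estimates do carry more information, in the form of inequalities.

All our statements concern population quantities and unrestricted mechanisms, so they do not limit criteria that assume additive noise. For graphs that are not purely confounded, Theorem 4 gives only an outer bound. Finite-sample tests of the inequalities remain to be developed.

## Appendix A. Related works

**Causal discovery with the score.** Montagna et al. (2025) show that marginal scores determine the m-separations. Theorem 1 is the converse, that the graph imposes nothing else pointwise. Li et al. (2026) learn latent structure from ranks of cross-Hessians. By Theorem 1, pointwise constraints of this kind that go beyond (2) need assumptions in addition to the graph, even for scalar latent variables. Wu and Xie (2026) and Kang et al. (2026) use information matrices and local Fisher information to find causal orders.

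**Constraints of latent variable models.** For discrete observed variables, Evans (2018) proves that the nested Markov constraints account for all equalities. Sachs et al. (2026) derive complete constraints for certain classes of graphs. Our theorem covers equalities and inequalities for all graphs, but for a different observable. The factorization (6) below is the district factorization of Tian and Pearl (2002), applied to every marginal. Evans also perturbs a model by mean-zero functions. Our correction lemma has to solve for all marginals at once, exactly, in a function space.

**Blindness of score matching.** Score matching can miss the weights of separated modes (Wenliang and Kanagawa, 2020), and it controls likelihood under a log-Sobolev inequality (Koehler et al., 2023). Our models exploit this blindness. Theorem 3 determines its exact extent for causal graphs when all marginals are fitted.

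**Covariance and information inequalities.** Kela et al. (2020) characterize the covariance matrices of purely confounded graphs. The necessity part of Theorem 4 applies their martingale decomposition to scores. The converse is a different problem, since scores, unlike features, cannot be chosen independently of the law. Identity (4) is standard in the theory of Fisher information (see Carlen, 1991). The proof of (5) is a variance drop argument in the style of Madiman and Barron (2007), and its entropic counterpart is due to Steudel and Ay (2015). The masks in Appendix C.5 are those of Chaum (1988).

## Appendix B. Useful results

### B.1 Blocks

For $Z\subseteq V$, let $\mathcal G_Z$ be the subgraph on $\mathrm{AN}(Z)$ with all edges out of $Z$ deleted. Each connected component $C$ of $\mathcal G_Z$ defines a *block* $B=(C,H)$, where $H=C\setminus Z$. Its *scope* is

$$S_B=(C\cup\mathrm{PA}(C))\setminus H .$$

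Let $\mathcal B(Z)$ be the set of blocks obtained from $Z$. A parent of $C$ that lies outside $C$ belongs to $Z$, so $S_B\subseteq Z$.

Each $u\in H$ has a directed path to $Z$, and this path stays in $C$ up to its first node in $Z$. Hence each $u\in H$ has a child in $C$, the scope is nonempty, and $C\subseteq\mathrm{AN}(S_B)$.

**Lemma 6.** *(i) Each block $B$ belongs to $\mathcal B(S_B)$, and all other blocks of $\mathcal B(S_B)$ have strictly smaller scope. In particular, a block is determined by its scope.*

*(ii) Every irreducible set is the scope of a block.*

*Proof.* (i) Let $B=(C,H)\in\mathcal B(Z)$ and $S=S_B$. We have $C\subseteq\mathrm{AN}(S)\subseteq\mathrm{AN}(Z)$, and $S$ and $Z$ have the same intersection with $C\cup\mathrm{PA}(C)$. So in both $\mathcal G_S$ and $\mathcal G_Z$, the edges touching $C$ are exactly the edges from $H$ to $C$. Thus $B\in\mathcal B(S)$. The last node of $S$ in a topological order has no child in $\mathrm{AN}(S)$. It therefore lies in the scope of only one block of $\mathcal B(S)$, which must be $B$.

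(ii) Let $Z$ be nonempty and not a scope. Let $j$ be its last node, and let $B=(C,H)\in\mathcal B(Z)$ be the block with $j\in C$. Choose $i\in Z\setminus S_B$. Among the families $\{w\}\cup\mathrm{PA}_w$ with $w\in\mathrm{AN}(Z)$, only those with $w\in C$ meet $H\cup\{j\}$. In the moral graph of $\mathrm{AN}(Z)$, all neighbours of $H\cup\{j\}$ therefore lie in $H\cup S_B$, and every path from $j$ to $i$ meets $S_B\setminus\{j\}$. Separation in this moral graph is equivalent to d-separation (Lauritzen et al., 1990). So $Z\setminus\{i,j\}$ m-separates $i$ and $j$. ∎

### B.2 Kernel systems

A *kernel system* consists of:

- a positive smooth probability density $\rho$ on $\mathbb R$ with $(\log\rho)'$ bounded;
- for each node $w$, a bounded smooth function $h_w(x_w,x_{\mathrm{PA}_w})$ with bounded derivatives of every order, such that $\inf h_w>0$ and $\int h_w\,\rho(x_w)\,dx_w=1$.

The density $\prod_w\rho(x_w)h_w$ is generated by a model (1) with smooth mechanisms, obtained from the conditional quantile functions and Gaussian noises. For a block $B=(C,H)$ put

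$$Q_B(x_{S_B})=\int\prod_{w\in C}h_w\ \prod_{u\in H}\rho(x_u)\,dx_u .$$

To compute a marginal, first integrate out the nodes outside $\mathrm{AN}(Z)$. Each remaining variable outside $Z$ occurs only in the kernels of its own component. Hence

$$q_Z=\prod_{i\in Z}\rho(x_i)\prod_{B\in\mathcal B(Z)}Q_B .\tag{6}$$

In particular $q\in\mathcal P(\mathcal G)$, and its marginal scores are bounded.

### B.3 Conditional expectations

For a regular law, $\nabla p$ is integrable by Cauchy–Schwarz. For $f\in C_c^\infty(\mathbb R^Z)$, integration by parts gives $\mathbb E[fs_V]=-\mathbb E[\nabla f]=\mathbb E[fs_Z]$. This proves (4) for $Z'=V$, and the tower property gives the general case. All marginal scores are therefore square integrable and centered.

**Lemma 7.** *Let $\zeta$ be square integrable and $O$ a random vector. Let $O_n$ be measurable functions of $O$, and suppose $d_n(O_n)\to O$ in probability for some measurable maps $d_n$. Then $\mathbb E[\zeta\mid O_n]\to\mathbb E[\zeta\mid O]$ in $L^2$.*

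*Proof.* Approximate $\mathbb E[\zeta\mid O]$ in $L^2$ by $f(O)$ with $f$ bounded and continuous. Then $f(d_n(O_n))\to f(O)$ in $L^2$. The claim follows because $\mathbb E[\zeta\mid O_n]$ is the best approximation of $\mathbb E[\zeta\mid O]$ by a function of $O_n$. ∎

## Appendix C. Proofs of theoretical results

### C.1 Correcting small errors

Put $I=[-M,M]$ and $I'=[-M-1,M+1]$. Convergence in $C^\infty$ on a cube means uniform convergence there of the functions and of all their derivatives. A sequence of kernel systems $(\rho^n,h^n)$ is *admissible* for $I$ if it satisfies two conditions.

- **(A1)** The $h_w^n$ have a common positive lower bound. For each multi-index $\alpha$, including $\alpha=0$, $|\partial^\alpha h^n_w(x)|$ is bounded uniformly over $n$ and over all $x$ whose differentiated coordinates lie in $I'$.
- **(A2)** There is a nondegenerate compact interval $\Lambda$, disjoint from $I'$, on which all $\rho^n$ equal the same constant. No $h^n_w$ changes when one of its arguments moves within $\Lambda$.

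**Lemma 8.** *Let $(\rho^n,h^n)$ be admissible for $I$. Let $F_B^n$ be smooth functions such that $F_B^n-Q_B^n\to0$ in $C^\infty$ on $(I')^{S_B}$ for every block $B$. Then, for all large $n$, the kernels $h^n$ can be modified so that the sequence remains admissible and $Q^n_B=F^n_B$ on $I^{S_B}$ for every $B$.*

*Proof.* We correct the blocks one at a time, in nondecreasing order of $|C|+|H|$. It suffices to correct one block $B=(C,H)$ while preserving the hypotheses and the blocks already treated. Write $S=S_B$ and drop the index $n$. Choose disjoint nondegenerate compact intervals $\Lambda_1,\Lambda_2,\Lambda_3\subset\Lambda$.

*Step 1: expanding the error.* Let $\chi$ be smooth, equal to $1$ on $I$, and supported in the interior of $I'$. Expand in a real Fourier series on $(I')^S$, ordered by increasing frequency:

$$(F_B-Q_B)\prod_{i\in S}\chi(x_i)=\sum_{k\ge1}c_k\prod_{i\in S}t_{ki}(x_i).$$

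The $t_{ki}$ are sines and cosines of frequency $O(k)$. For every $a>0$, the quantity $\sup_k k^a|c_k|$ is finite and tends to $0$ as $n\to\infty$.

Choose a smooth $\beta$ supported in $\Lambda_1$ with $\int\beta\rho=1$, and set

$$\tilde t_{ki}=\chi t_{ki}-\beta\int\chi t_{ki}\,\rho .$$

Then $\tilde t_{ki}=t_{ki}$ on $I$, and $\int\tilde t_{ki}\,\rho=0$.

*Step 2: labels.* For $u\in H$, let $D(u)$ consist of $u$ and its children in $C$, so that $|D(u)|\ge2$. For each $\sigma\in\{\pm1\}^{D(u)}$ with $\prod_w\sigma_w=1$, take a translate $b_\sigma$ of one nonzero, nonnegative smooth bump. Choose these translates with disjoint supports in $(0,1)$. For $w\in D(u)$ put $e_{uw}=\sum_\sigma\sigma_wb_\sigma$. For nonempty $T\subseteq D(u)$, the integral of $\prod_{w\in T}e_{uw}$ is a positive multiple of $\sum_\sigma\prod_{w\in T}\sigma_w$. It is positive if $T=D(u)$ and zero otherwise.

Choose disjoint open subintervals of $\Lambda_2$, the $k$-th of length proportional to $k^{-2}$. Let $e_{uwk}$ be the affine copy of $e_{uw}$ on the $k$-th interval. For nonempty $T\subseteq D(u)$,

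$$\int\prod_{w\in T}e_{uwk_w}\,\rho=0\quad\text{unless }T=D(u)\text{ and all }k_w\text{ are equal}.\tag{7}$$

In the remaining case, with common index $k$, the integral is a positive constant times $k^{-2}$. Let $\mu_k$ be the product of these integrals over $u\in H$, with $\mu_k=1$ if $H=\emptyset$.

*Step 3: the perturbation.* Assign each node of $C\setminus H$ to itself, and each node of $S\setminus C$ to one of its children in $C$. Let $S_w$ be the set of nodes assigned to $w$. Choose reals $a_{wk}$, $w\in C$, of equal modulus and with product $c_k/\mu_k$. For $w\in C$, replace $h_w$ by $h_w+g_w$, where

$$g_w=\sum_{k\ge1}a_{wk}\prod_{i\in S_w}\tilde t_{ki}(x_i)\prod_{u\in H:\,w\in D(u)}e_{uwk}(x_u).$$

This is a function of $x_w$ and $x_{\mathrm{PA}_w}$. Each summand has exactly one factor in $x_w$, and that factor has $\rho$-mean zero. So the normalization is preserved.

Each derivative of the factors grows at most polynomially in $k$, uniformly in $n$. Also $\sup_kk^a|a_{wk}|$ is finite and tends to $0$ for every $a$. Hence $g_w$ is smooth, and it tends to $0$ uniformly with all its derivatives. For large $n$ we obtain kernel systems satisfying (A1). All one-variable factors vanish on $\Lambda_3$, so (A2) holds with $\Lambda_3$. By (A1), every block integral changes by $o(1)$ in $C^\infty$ on its cube. The hypotheses are thus preserved.

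*Step 4: the exact effect.* Let $B'=(C',H')$ be any block, with its scope variables in $I'$. The change in $Q_{B'}$ is the sum, over nonempty $T\subseteq C\cap C'$, of

$$\int\prod_{w\in T}g_w\prod_{w\in C'\setminus T}h_w\prod_{u\in H'}\rho(x_u)\,dx_u .$$

Expand each $g_w$ as a series with index $k_w$, and consider a nonzero term.

Suppose $T$ meets $D(u)$ for some $u\in H$. Then $u\in H'\cup S_{B'}$, and the integrand vanishes unless $x_u\in\Lambda_2$. Since $\Lambda_2$ is disjoint from $I'$, we get $u\in H'$. By (A2), the factors $h_w$ are constant in $x_u$ on $\Lambda_2$. Integrating over $x_u$ and using (7), we find that $D(u)\subseteq T$ and that $k_w$ is constant on $D(u)$.

The set $C$ is connected by edges that each lie within some $D(u)$. Therefore $T=C$, all $k_w$ agree, $C\subseteq C'$ and $H\subseteq H'$. If $B'\ne B$, then $B'$ comes later in our order, so earlier blocks are unchanged. If $B'=B$, the change on $I^S$ is

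$$\sum_k\mu_k\prod_{w\in C}a_{wk}\prod_{i\in S}t_{ki}(x_i)=F_B-Q_B .\qquad∎$$

### C.2 Prescribing all block integrals

**Proposition 9.** *Given $I$ and arbitrary functions $\phi_B\in C^\infty(\mathbb R^{S_B})$, there is a kernel system with $\rho$ constant on $I$ and $Q_B=e^{\phi_B}$ on $I^{S_B}$ for every block $B$.*

*Proof. Step 1: a root of the target.* Start with the constant sequence $h_w\equiv1$, using a density that is constant on an interval far from $I'$. Apply Lemma 8, with $I'$ in place of $I$, to the targets $e^{\phi_B/n}\to1$. We obtain an integer $m$ and a kernel system $(\rho,h)$ with $Q_B=e^{\phi_B/m}$ on $(I')^{S_B}$. This system has an interval $\Lambda$ as in (A2).

*Step 2: independent copies.* Give each node a state $y_w\in\mathbb R^m$, and put

$$\mathbf h_w(y_w,y_{\mathrm{PA}_w})=\prod_{j=1}^mh_w(y_w^j,y^j_{\mathrm{PA}_w}).$$

These kernels are normalized with respect to $\rho^{\otimes m}$. Their block integrals equal $e^{\phi_B}$ at the diagonal points $y_i=(x_i,\dots,x_i)$, $x_i\in I'$.

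Let $a\in(0,1)$ be the mass of $\Lambda^m$ under $\rho^{\otimes m}$. Let $\nu$ be obtained from $\rho^{\otimes m}$ by moving this mass to one point $y_*\in\Lambda^m$. By (A2), replacing $\rho^{\otimes m}$ by $\nu$ changes neither the normalizations nor the block integrals.

*Step 3: back to the real line.* Choose finitely supported measures $\sum_jb_{nj}\delta_{y_{nj}}$, with positive weights and total mass less than $1-a$, converging weakly to $\nu-a\delta_{y_*}$. Fix a closed unit interval $\Lambda_*$ disjoint from $I'$. For each $n$, choose further closed unit intervals $\Lambda_{nj}$, disjoint from each other and from $I'\cup\Lambda_*$.

Choose a smooth curve $\gamma_n:\mathbb R\to\mathbb R^m$ with compactly supported derivative, and a positive smooth probability density $\rho^n$ with exponential tails, such that:

- on $I'$, $\gamma_n(x)=(x,\dots,x)$ and $\rho^n$ is constant;
- on $\Lambda_*$, $\gamma_n=y_*$ and $\rho^n=a$;
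- on $\Lambda_{nj}$, $\gamma_n=y_{nj}$ and $\rho^n=b_{nj}$.

The mass outside $\Lambda_*\cup\bigcup_j\Lambda_{nj}$ tends to zero. So the image $\nu_n$ of $\rho^n$ under $\gamma_n$ converges weakly to $\nu$. With $\gamma_n$ applied to each argument, define

$$z^n_w(y_{\mathrm{PA}_w})=\int\mathbf h_w\,d\nu_n(y_w),\qquad h^n_w=(\mathbf h_w/z^n_w)\circ\gamma_n .$$

These are kernel systems. They satisfy (A1), because $\gamma_n$ does not depend on $n$ on $I'$ and because $z_w^n$ inherits the bounds of $\mathbf h_w$. They satisfy (A2) with $\Lambda_*$.

Weak convergence is uniform over uniformly bounded, uniformly Lipschitz families of test functions. Applied to the derivatives of $\mathbf h_w$, this shows that $z_w^n\to1$ uniformly with all derivatives. Applied to the product measures $\nu_n^{\otimes H}$, it then gives $Q^n_B\to e^{\phi_B}$ in $C^\infty$ on $(I')^{S_B}$. A second use of Lemma 8 completes the proof. ∎

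### C.3 Proof of Theorem 1 and Corollary 2

The implication (a)⇒(b) was shown in Section 3.1.

Suppose smooth functions $\ell_S$ are given for all scopes $S$. By Lemma 6(i), recursion on $|S|$ defines unique smooth functions $\phi_B$ such that $\ell_S=\sum_{B\in\mathcal B(S)}\phi_B$ for every scope $S$. Each $\phi_B$ is an integer combination of the $\ell_S$ with $S\subseteq S_B$, and it does not depend on $K$.

Take the system of Proposition 9, and let $\varepsilon$ be the value of $\rho$ on $I$. By (6), on $K$ we have

$$\log q_Z-|Z|\log\varepsilon=\sum_{B\in\mathcal B(Z)}\phi_B=:\ell'_Z\qquad\text{for all }Z\subseteq V.\tag{8}$$

So the scores of all scopes can be prescribed freely. In particular, for any two nodes $i,j$ of a scope $S$, we can arrange $\partial_i\partial_j\log q_S\neq0$. Every scope is therefore irreducible. By Lemma 6(ii), the scopes are exactly the irreducible sets.

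Now assume (b). Both $\ell$ and $\ell'$ satisfy (2) on $K$, and their gradients agree on irreducible sets and on the empty set. For any other set, (2) expresses its gradient through those of three smaller sets. Induction on $|Z|$ gives $\nabla\ell_Z=\nabla\ell'_Z$ on $K$ for all $Z$. This proves (a), and it shows that the irreducible sets determine the rest. The regularity claims follow from Appendix B.2. This proves Theorem 1.

For Corollary 2(i), suppose $p$ satisfies the conditional independences and take $\ell_Z=\log p_Z$. Then $\ell$ satisfies (2) with the gradients removed. By (8), so does $\ell'$ on $K$, since the terms $|Z|\log\varepsilon$ cancel. Also $\ell_\emptyset=\ell'_\emptyset=0$. The same induction gives $\ell=\ell'$ on $K$, which is (3). Conversely, (3) for all cubes implies that the functions $\log p_Z$ satisfy (2) everywhere, and Section 3.1 applies.

For (ii), Markov equivalent graphs have the same equations (2). Suppose instead that $Z$ m-separates $i,j$ in only one of the two graphs. The other graph has a linear Gaussian model faithful to its d-separations (Spirtes et al., 2000). In that model $\partial_i\partial_j\log p_{Zij}$ is a nonzero constant, which the first graph cannot produce. ∎

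### C.4 Proof of Theorem 3

Score families of models that lie in $\mathcal H$ belong to $\mathcal L(\mathcal G)$. For density, take $(\nabla\ell_Z)\in\mathcal L(\mathcal G)$. Applying Appendix C.3 to all cubes gives $\nabla\ell_Z=\sum_{B\in\mathcal B(Z)}\nabla\phi_B$ on $\mathbb R^d$, with each $\nabla\phi_B\in L^2(p)$.

*Truncation.* Replace $\phi_B$ by $t\tanh(\phi_B/t)$, and then multiply by $\chi(x/t')$, where $\chi$ is a smooth cutoff equal to $1$ near the origin. By dominated convergence, the gradient converges to $\nabla\phi_B$ in $L^2(p)$ as $t'\to\infty$ and then $t\to\infty$. We may therefore assume that all $\phi_B$ have compact support. Then $|\partial_i\ell_Z|\le L$ for some $L$.

*Moving the labels away from the data.* Fix $M$ and apply Proposition 9 on $[-M-2,M+2]$. Let $q$ be the resulting law, and let $L_q$ bound the entries of its marginal scores.

For $R>M$, choose an even smooth function $\psi\ge0$ with $|\psi'|\le1$, constant near infinity, such that $\psi=0$ on $[-M,M]$ and $\psi(x)\ge|x|-M-1$ on $[-R,R]$. Then $\Phi(x)=\int_0^xe^{-\psi}$ is a diffeomorphism of $\mathbb R$. It is the identity on $[-M,M]$, and it maps $[-R,R]$ into $[-M-2,M+2]$.

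Applying $\Phi^{-1}$ to every variable gives a law $\tilde q\in\mathcal P(\mathcal G)$ with

$$\partial_i\log\tilde q_Z(x)=e^{-\psi(x_i)}\,(\partial_i\log q_Z)(\Phi(x))-\psi'(x_i),\qquad i\in Z,$$

where $\Phi$ acts coordinatewise. This equals $\partial_i\ell_Z$ on $[-M,M]^d$. Its modulus is at most $L+1$ on $[-R,R]^d$ and at most $L_q+1$ everywhere. Hence

$$\mathbb E_p(\partial_i\log\tilde q_Z-\partial_i\ell_Z)^2\le(2L+1)^2\,\mathbb P_p(|X_V|_\infty>M)+(L+L_q+1)^2\,\mathbb P_p(|X_V|_\infty>R).$$

Choose $M$ large, and then $R$ large. Since $L$ does not depend on $M$ and $L_q$ does not depend on $R$, the bound becomes arbitrarily small. This proves density, and with it the formula for the risk.

The space $\mathcal L(\mathcal G)$ depends only on the m-separations. If $p$ satisfies the corresponding independences, its own score family lies in $\mathcal L(\mathcal G)$, and the risk is zero. Conversely, if the risk is zero, (2) passes to the limit in $L^2(p)$. It then holds for $\log p_Z$ almost everywhere, and by continuity everywhere. Section 3.1 gives the independences. ∎

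### C.5 Proof of Theorem 4

**Necessity.** Put $A_Zc=c^\top s_Z$, an element of $L^2$. Identity (4) gives (G2). Sets with disjoint ancestors are independent, which gives (G3). Order the nodes, and let

$$\Delta_w=\mathbb E[\,\cdot\mid N_{\le w}]-\mathbb E[\,\cdot\mid N_{<w}].$$

These are mutually orthogonal projections that sum to the identity on centered functions of the noises. Let $\mathcal E_w$ be the span of all $\Delta_wA_Ze_i$. If $w\notin\mathrm{AN}(Z)$, then $s_Z$ does not depend on $N_w$, so $\Delta_wA_Z=0$. This gives (G1).

**Density.** Let $\mathcal G$ be purely confounded, and let $(A_Z)$ represent $(J_Z)\in\Gamma(\mathcal G)$. Call a nonempty set $R\subseteq V$ *connected* if it is connected under the relation of sharing a parent. By (G3), each $A_Z$ is the sum of the $A_R$ over the connected components $R$ of $Z$.

*Step 1: a Gaussian experiment.* Fix $L,\tau>0$. Take independent standard Gaussian vectors $\xi_w\in\mathcal E_w$, together with independent $\Theta_i\sim\mathcal N(0,L^2)$ and $\zeta_i\sim\mathcal N(0,1)$ for $i\in V$. Let $\xi=\sum_w\xi_w$ and $\tilde\Theta=\Theta+\tau\zeta$. For connected $R$ put

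$$Y_R=A_R^\top\xi+J_R\Theta ,$$

and let $\mathbf Y_Z$ collect the $Y_R$ with $R\subseteq Z$.

By (G2), $Y_R=A_R^\top(\xi+A_Z\Theta)$ for $R\subseteq Z$. So observing $\mathbf Y_Z$ amounts to observing the projection of $\xi+A_Z\Theta$ onto the sum of the ranges of these $A_R$. That sum contains the range of $A_Z$. Restricting matrices to the coordinates in $Z$, the law of $\Theta_Z$ given $\mathbf Y_Z$ is therefore Gaussian with covariance $\Sigma_Z=(L^{-2}\mathrm{Id}+J_Z)^{-1}$. Gaussian regression gives

$$\tau^{-2}\operatorname{Cov}\big(\mathbb E[\zeta_Z\mid\tilde\Theta_Z,\mathbf Y_Z]\big)=(\Sigma_Z+\tau^2\mathrm{Id})^{-1}.\tag{9}$$

The right side tends to $J_Z$ as $\tau\to0$ and then $L\to\infty$. It remains to approximate the left side by the mean Hessians of a model, for all $Z$ at once.

*Step 2: distributing the experiment.* Let each node $w$ generate $\xi_w$, and let each observed node $i$ also generate $\Theta_i$ and $\zeta_i$. Any random vector can be generated measurably from one real noise. Each latent variable is set equal to its noise, so its children have access to what it generates.

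By (G1), $Y_R$ involves only the $\Theta_i$ with $i\in R$ and the $\xi_w$ with $w\in R\cup\mathrm{PA}(R)$. We can thus write $Y_R=\sum_{i\in R}y_{Ri}$, where node $i$ can compute $y_{Ri}$ without using $\zeta_i$.

Fix $m>0$. For each connected $R$, choose a spanning tree whose adjacent nodes share a parent. For each tree edge, one such parent generates an independent key, uniform on $(\mathbb R/m\mathbb Z)^d$. One endpoint adds the key to its summand and the other subtracts it. Let $W_{Ri}$ be the masked summand modulo $m$, and let $W_i=(W_{Ri})_{R\ni i}$.

Condition on all Gaussian variables. The family $(W_{Ri})_{i\in R}$ is then uniform subject to having sum $Y_R\bmod m$, and these families are independent for different $R$. Every proper subfamily is uniform. Hence $W_Z$ is equivalent to $\mathbf Y_Z\bmod m$ together with variables independent of all the Gaussians. This gives

$$\mathbb E[\zeta_Z\mid\tilde\Theta_Z,W_Z]=\mathbb E[\zeta_Z\mid\tilde\Theta_Z,\mathbf Y_Z\bmod m].$$

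By Lemma 7, the right side tends to $\mathbb E[\zeta_Z\mid\tilde\Theta_Z,\mathbf Y_Z]$ in $L^2$ as $m\to\infty$.

*Step 3: one real variable per node.* Represent $W_i$ by coordinates in $[0,m)$. Number the cells of a grid of mesh $1/n$ by integers, and let $\iota_n(W_i)$ be the number of the cell containing $W_i$. Define

$$X_i=\tilde\Theta_i+n\,\iota_n(W_i).$$

This is a model of $\mathcal G$. The vector $X_V$ is the sum of $\tau\zeta$ and a vector independent of $\zeta$. Its law is therefore regular, and differentiating the Gaussian convolution gives

$$s_Z=-\tau^{-1}\,\mathbb E[\zeta_Z\mid X_Z].$$

When $|\tilde\Theta_i|<n/2$, rounding $X_i/n$ recovers $\iota_n(W_i)$, and hence $\tilde\Theta_i$. So Lemma 7 gives $\mathbb E[\zeta_Z\mid X_Z]\to\mathbb E[\zeta_Z\mid\tilde\Theta_Z,W_Z]$ in $L^2$ as $n\to\infty$.

Let $n\to\infty$, $m\to\infty$, $\tau\to0$ and $L\to\infty$, in this order. By (9), the mean Hessians converge to $J_Z$ for every $Z$. ∎

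### C.6 Proof of Corollary 5

Write $\kappa_0=\kappa_{\mathcal G}(Z)$. Take the maps $A_Z$ given by Theorem 4, and fix $c\in\mathbb R^d$. By (G2),

$$D:=\sum_{i\in Z}c^\top J_{\{i\}}c=\sum_{i\in Z}|A_{\{i\}}c|^2=\Big\langle A_Zc,\ \sum_{i\in Z}A_{\{i\}}c\Big\rangle .$$

By (G1), at most $\kappa_0$ of the vectors $A_{\{i\}}c$ have a nonzero component in any one $\mathcal E_w$. Cauchy–Schwarz in each component gives $|\sum_iA_{\{i\}}c|^2\le\kappa_0D$. Hence $D^2\le(c^\top J_Zc)\,\kappa_0D$, which proves (5) for $\kappa\ge\kappa_0$.

For sharpness, let $w$ be a common ancestor of a set $Z_0\subseteq Z$ of size $\kappa_0$. Use standard Gaussian noises. Set each proper descendant $v$ of $w$ equal to $\delta N_v$ plus one of its parents, chosen among $w$ and the descendants of $w$. Set every other variable equal to its noise.

Let $c$ be the indicator vector of $Z_0$. The covariance of $X_Z$ dominates $cc^\top$, so $c^\top J_Zc\le1$. On the other hand, $D=\sum_{i\in Z_0}1/\operatorname{Var}(X_i)\to\kappa_0$ as $\delta\to0$. So (5) fails for every $\kappa<\kappa_0$. ∎
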